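# Ensemble Sampling for Bayesian Optimization: Trading Models for Perturbation Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling replaces the posterior draws of Thompson sampling by $m$ perturbed regression models that are kept throughout the run. Because the models choose their own training inputs, they are neither independent nor distributed as the posterior. For Gaussian process (GP) objectives, existing guarantees therefore need a number of models that grows at least linearly with the number of candidate points. We show that the ensemble size can instead be governed by the maximum information gain $\gamma_T$ and the perturbation scale $\rho\ge1$. For every kernel, once $m$ exceeds $m_T=\tilde O(1+\gamma_T)$, the Bayesian regret is at most
$$\tilde O\big(\rho\sqrt{(1+\gamma_T)T}\big)+T(m_T/m)^{\rho^2}.$$
With $\rho=\sqrt{\log T}$, an ensemble of size $O(m_T)$ thus attains the standard regret bound of GP Thompson sampling up to a logarithmic factor. The exponent $\rho^2$ is exact for every nondegenerate prior. The linear dependence on $\gamma_T$ is optimal at $\rho=1$, and a polynomial dependence remains necessary for large $\rho$.

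## 1 Introduction

Randomized exploration relies on samples that represent what the learner does not yet know. Thompson sampling obtains them by drawing a new function from the posterior in each round, which is expensive for rich models. Ensemble sampling [13] instead trains several models on independently perturbed copies of the data and follows a randomly chosen one. The same construction underlies randomized prior functions in deep reinforcement learning [16]. Its cost grows with the number of models, so the basic question is how many are needed.

We study this question in Bayesian optimization, where the objective is drawn from a GP on $K$ candidate points. Thompson sampling has Bayesian regret $\tilde O(\sqrt{\gamma_TT})$ in this setting [18]. That bound depends only logarithmically on $K$, so it remains useful on fine discretizations of a continuous domain. To our knowledge, no such guarantee has been established for ensemble sampling with a general kernel.

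The obstacle is selection. If the inputs were fixed in advance, the models would be independent posterior draws. In an actual run, their perturbations also determine the inputs. We will see that this can make every model pessimistic about the optimal point.

Our aim is to quantify this effect. We replace the queried trajectory by a coarse description of its design matrix, which takes only $\tilde O(1+\gamma_T)$ bits. For each description, we extend the adaptive experiment to one that has exactly a fixed-design Gaussian law. This lets us compare the upper tail of the ensemble with that of the posterior, down to probabilities of order $\gamma_T/m$.

**Related work.** Qin et al. [17] gave the first rigorous Bayesian analysis of ensemble sampling. For $d$-dimensional linear bandits their bound is $\tilde O(\sqrt{dT}+T\sqrt{K/m})$, which matches Thompson sampling when $m\gtrsim KT/d$. They note that it extends to finite-armed GP bandits, and they conjecture that the dependence on $K$ can be removed. In frequentist linear bandits, Janz et al. [8] obtained regret $\tilde O(d^{5/2}\sqrt T)$ with $O(d\log T)$ models. The rate $\tilde O(d^{3/2}\sqrt T)$ was then reached with $O(K\log T)$ models [11] and with $O(d\log T)$ models [7]; smaller ensembles are studied in [6]. For a nondegenerate kernel, the dimension in these results is $d=K$. Even with $\gamma_T$ in place of $d$, their regret would exceed our target by a factor of at least $\gamma_T$.

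Our proofs use several existing ideas. Lu and Van Roy [13] handle adaptivity by a union bound over query counts. Nishino et al. [15] use the fact that, given the queried trajectory, adaptively collected Gaussian responses have the fixed-design density restricted to the selection event. Lemma 4.2 is a counterpart for a much coarser event. It rests on padding a martingale to a deterministic covariance, a standard device in martingale limit theory [3]. The coarse description comes from ridge leverage sampling [2]; subsampling was used to control covering numbers in [23]. The step from optimistic models to regret follows [1, 8]. A variance ratio also appears as an exponent in the regret tails studied by Fan and Glynn [5].

**Contributions.** We make three contributions. First, in §4, we develop a comparison between an adaptively trained ensemble and independent Gaussian draws that applies to every kernel. Second, in §5.1, we use it to bound the regret for all $\rho\ge1$. Third, in §3.3 and §5.2, we prove lower bounds showing that the exponent $\rho^2$ is exact and that the dependence on $\gamma_T$ cannot be removed.

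## 2 Ensemble Sampling

Let $\mathcal X$ be a set of $K\ge2$ candidates. The algorithm is given a prior mean $\mu_0$, a kernel $k$ with $k(x,x)\le1$, and a noise level $\sigma>0$. Its parameters are the ensemble size $m$ and the perturbation scale $\rho\ge1$.

It first draws independent functions $h^1,\dots,h^m\sim N(0,k)$. In round $t$, it draws $J_t$ uniformly from $[m]$ and queries
$$x_t\in\arg\max_{x\in\mathcal X}f^{J_t}_{t-1}(x),$$
with a fixed rule for ties. After observing $y_t$, it draws independent $\varepsilon_t^1,\dots,\varepsilon_t^m\sim N(0,1)$. The model $f_t^j$ is the GP regression fit with prior mean $\mu_0+\rho h^j$, kernel $k$, noise variance $\sigma^2$, and data $(x_s,\,y_s+\rho\sigma\varepsilon_s^j)_{s\le t}$. The case $\rho=1$ is the algorithm of [13, 17].

The complexity of the kernel is measured by
$$\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_s,x_{s'})]_{s,s'\le T}\big).$$

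**Example 1: Linear kernels.** If $k$ has rank $d$, then $\gamma_T\le\frac d2\log(1+T/\sigma^2)$.

**Example 2: Stationary kernels.** On $[0,1]^D$, the squared exponential kernel has $\gamma_T=O(\log^{D+1}T)$ [19]. The Matérn kernel of smoothness $\nu>1/2$ has $\gamma_T=\tilde O(T^{D/(2\nu+D)})$ [22]. For either centered process, Dudley's entropy bound gives a grid with $K=T^{O(1)}$ points whose expected maximum is within $1/T$ of the expected supremum. Running the algorithm on this grid adds at most $1$ to the regret.

## 3 Regret Criterion and Difficulty of a Fixed-Design Analysis

### 3.1 Data Model

The objective is $f\sim N(\mu_0,k)$, and $y_t=f(x_t)+\sigma\varepsilon_t$ with independent standard Gaussian noise. Choose $\phi(x)\in\mathbb R^K$ with $\phi(x)^\top\phi(x')=k(x,x')$. We may write $f=\mu_0+\phi^\top\theta^0$ and $h^j=\phi^\top\theta^j$, where $\theta^0,\dots,\theta^m$ are independent $N(0,I)$ vectors. Put $\psi_t=\phi(x_t)/\sigma$ and $\varepsilon_t^0=-\varepsilon_t$. For $0\le j\le m$, define
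$$V_t=I+\sum_{s\le t}\psi_s\psi_s^\top,\qquad S_t^j=\theta^j+\sum_{s\le t}\psi_s\varepsilon_s^j,\qquad \xi_t^j(x)=\phi(x)^\top V_t^{-1}S_t^j.$$
Let $\mu_t$ be the posterior mean and $s_t^2(x)=\phi(x)^\top V_t^{-1}\phi(x)$ the posterior variance. The regression formulas give
$$f=\mu_t+\xi_t^0,\qquad f_t^j=\mu_t+\rho\,\xi_t^j\quad(j\in[m]).\tag{1}$$
Let $\mathcal H_t$ be generated by the observations and the algorithm's randomness through round $t$. Given $\mathcal H_t$, conjugacy gives $S_t^0\sim N(0,V_t)$.

### 3.2 Regret and Benchmark

The Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big).$$
With $c_\sigma=2/\log(1+\sigma^{-2})$, every query sequence satisfies [19]
$$\sum_{t=1}^Ts_{t-1}^2(x_t)\le c_\sigma\gamma_T.\tag{2}$$
Our benchmark is the resulting bound of order $\sqrt{c_\sigma\gamma_TT\log(KT)}$ for Thompson sampling [18].

Throughout, $T\ge2$, $L=\log(KT)$ and $\Gamma=1+\gamma_T$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Candidates with $\phi(x)=0$ are omitted whenever we divide by a standard deviation.

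### 3.3 Why a Fixed-Design Analysis Fails

For fixed inputs, $\xi_t^0,\dots,\xi_t^m$ are independent and identically distributed. If this remained true under adaptive sampling, then $\rho\asymp\sqrt L$ would make a constant fraction of the models optimistic as soon as $m\gtrsim L$. A logarithmic ensemble would then suffice for every kernel. The following result shows that this conclusion is false.

**Proposition 3.1.** *For every $m\ge C$ and $\rho\ge3$, there is a problem with $K=\lceil m^3\log^2m\rceil+2$, $\sigma\le1$ and $\gamma_T\le CK\log(mT)$ on which $\mathrm{BR}(T)\ge T/(20m)$ for all $T$.*

The proof is in Appendix B.1. Each model queries decoy points on which its own perturbation is high. Fitting those observations lowers its estimate of a correlated point, which is then never queried.

## 4 Accounting for the Selected Design

### 4.1 Coarsening the Selection Event

There are $K^T$ trajectories, too many for a useful union bound. We retain only a spectral approximation of the design. A *design matrix* is any possible value of $V_t$ with $t\le T$.

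**Lemma 4.1.** *For each $\alpha\in(0,1]$, there is a nonrandom set $\mathcal V_\alpha$ of matrices $v\succeq I$ with $\log|\mathcal V_\alpha|\le C\Gamma L^2/\alpha^2$, such that every design matrix $V$ can be assigned some $v\in\mathcal V_\alpha$ with*
$$V\preceq v\preceq(1+\alpha)V.$$
*If $\alpha\le T^{-1/2}$, we may take $v=V$.*

The proof is in Appendix A.1. We fix these assignments from now on.

### 4.2 Completing the Experiment

Fix $t<T$ and a nonrandom $v\succeq I$. Let $\tau=\max\{s\le t:V_s\preceq v\}$, and let $\zeta^0,\dots,\zeta^m$ be fresh independent $N(0,I)$ vectors. Define
$$U^{v,j}=S_\tau^j+(v-V_\tau)^{1/2}\zeta^j,\qquad g^{v,j}=\phi^\top v^{-1}U^{v,j},\qquad \mu^v=f-g^{v,0}.\tag{3}$$
Thus we stop before the design exceeds $v$ and supply the missing information artificially. This construction is used only in the analysis.

**Lemma 4.2.** *The vectors $\theta^j$ and $U^{v,j}-\theta^j$, $0\le j\le m$, are mutually independent, and $U^{v,j}-\theta^j\sim N(0,v-I)$. In particular, $U^{v,1},\dots,U^{v,m}$ are independent $N(0,v)$ vectors, independent of $\mu^v$.*

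The proof is in Appendix A.2.

### 4.3 Gaussian Exceedance Probabilities

Completion changes the models slightly. Since we compare small probabilities, this change must cost only a constant factor. We also need to know how such probabilities depend on $\rho$.

**Lemma 4.3.** *Let $Z$ be a centered Gaussian vector with at most $K$ coordinates, each of unit variance. Put $Q(b)=\mathbb P(Z_i>b_i\text{ for some }i)$. For $\beta\ge2$ and $\rho\ge1$,*
$$Q(b)\le e^2Q(b+\beta^{-1}\mathbf 1)+Ke^{-\beta^2/2},\tag{4}$$
$$Q(\rho b)\le\min\big\{2Q(b),\ (6\beta Q(b))^{\rho^2}+e^{-\beta^2/2}\big\}.\tag{5}$$

The proof is in Appendix A.3. Inequality (4) is a multiplicative form of Nazarov's anti-concentration bound [14], which we obtain from the truncated-normal reduction of Lee et al. [12]. Inequality (5) is a consequence of the dilation inequality of Landau and Shepp [10].

## 5 Regret Bounds

### 5.1 Upper Bound

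Set
$$\delta=(KT)^{-8},\qquad \beta=\sqrt{80L},\qquad \eta=\frac1{2\beta},\qquad \alpha=\Big(\frac{\eta}{4\beta}\Big)^2.$$
Fix $t<T$, and let $\hat v\in\mathcal V_\alpha$ be the matrix assigned to $V_t$. Write $\tilde\mu=\mu^{\hat v}$ and $w^2(x)=\phi(x)^\top\hat v^{-1}\phi(x)$. Let $g$ be a fresh centered Gaussian function with covariance $\phi(x)^\top\hat v^{-1}\phi(x')$. Define
$$\Lambda_j=\max_x\frac{|\xi_t^j(x)|}{s_t(x)},\qquad \hat p(r)=\frac1m\#\{j\in[m]:\max f_t^j>r\},$$
$$q(r)=\mathbb P_g\big(\max\,[\tilde\mu+\rho(g-2\eta w)]>r\big).$$
The next lemma compares the ensemble with the completed experiment.

**Lemma 5.1.** *Given $\mathcal G=\sigma(\mathcal H_t,\tilde\mu)$, the function $f-\tilde\mu$ has the law of $g$. If $m\ge\Gamma L^6$, then with probability at least $1-4\delta$:*

*(a) $|\tilde\mu-\mu_t|\le\eta w$ on $\mathcal X$;*

*(b) $m^{-1}\sum_{j=1}^m\Lambda_j^2\le CL$;*

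*(c) $\hat p(r)\ge q(r)/4-C\Gamma L^6/m-2\delta$ for all $r\in\mathbb R$.*

The proof is in Appendix A.4. By part (c), adaptivity can hide only $\tilde O(\Gamma)+2\delta m$ models from the upper tail, apart from a constant factor. Inequality (5) converts this deficit into a posterior probability, which gives our main result.

**Theorem 5.1.** *There are absolute constants $C_0,C$ such that, with $m_T=C_0(1+\gamma_T)\log^7(KT)$, for all $\rho\ge1$ and $m\ge m_T$,*
$$\mathrm{BR}(T)\le C\rho\Big(1+\sqrt{c_\sigma\gamma_TT\log(KT)}\Big)+T\Big(\frac{m_T}{m}\Big)^{\rho^2}.$$
*In particular, if $T\ge3$, $\rho=\sqrt{\log T}$ and $m\ge e\,m_T$, then*
$$\mathrm{BR}(T)\le C\big(1+\sqrt{c_\sigma\gamma_TT}\big)\log(KT).$$

The proof is in Appendix A.5. With $\rho=\sqrt{\log T}$ and fixed $\sigma$, the examples of §2 give the following rates, where $\tilde O$ hides powers of $\log(KT)$.

| Kernel | Number of models | Bayesian regret |
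|---|---|---|
| Linear, rank $d$ | $\tilde O(d)$ | $\tilde O(\sqrt{dT})$ |
| Squared exponential | $\tilde O(1)$ | $\tilde O(\sqrt T)$ |
| Matérn | $\tilde O(T^{D/(2\nu+D)})$ | $\tilde O(T^{(\nu+D)/(2\nu+D)})$ |

For any constant $\rho\ge1$ and $T\ge\Gamma$, an ensemble of size $m_T(T/\Gamma)^{1/(2\rho^2)}$ gives the same regret rates.

### 5.2 Lower Bounds

The exponent in Theorem 5.1 cannot be improved for any nondegenerate prior.

**Theorem 5.2.** *Fix $\mathcal X$, $\mu_0$, a positive definite kernel matrix, $\sigma>0$, $\rho\ge1$ and $\kappa>0$. For all sufficiently large $m$ and all $T\ge\log^2m$,*
$$\mathrm{BR}(T)\ge T\,m^{-\rho^2-\kappa}.$$

For a fixed such prior, $\gamma_T=O(\log T)$. Taking $m=\lceil T^a\rceil$, Theorems 5.1 and 5.2 therefore give
$$\mathrm{BR}(T)=T^{1-a\rho^2+o(1)}\qquad\text{for }0<a\le\frac1{2\rho^2}.$$
Hence $1/(2\rho^2)$ is exactly the smallest exponent $a$ that yields regret $\tilde O(\sqrt T)$. The next theorem concerns the dependence on the information gain.

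**Theorem 5.3.** *Let $\rho\ge1$, $m\ge2$, $\sigma>0$ and $1\le d\le m^{\rho^2}$. There is a prior of rank $d$ on $d+1$ candidates for which, for all $T$,*
$$\mathrm{BR}(T)\ge\frac{c\,d\,T}{m^{\rho^2}\rho^2\log m}.$$

At $\rho=1$, this matches the second term of Theorem 5.1 up to logarithms. The proofs are in Appendices B.2 and B.3.

## 6 Discussion and Limitations

Ensemble sampling attains the information-gain bound of GP Thompson sampling, up to a logarithmic factor, with $\tilde O(1+\gamma_T)$ models. Smaller perturbations require more models, and the exponent of this trade-off is $\rho^2$.

Some questions remain. First, we have determined the optimal dependence on $\gamma_T$ only at $\rho=1$. Proposition 3.1 with $m=\lceil T^{1/10}\rceil$ and $\rho=\sqrt{\log T}$ shows that $\Gamma$ in $m_T$ cannot be replaced by $\Gamma^c$ for any $c<1/3$, but we do not close the gap between $1/3$ and $1$. Second, the logarithmic power in $m_T$ has not been optimized. Third, the analysis assumes a correctly specified Gaussian model and exact regression fits. Finally, it does not address the sharper kernel-specific bounds known for Thompson sampling [20].

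## Appendix A. Proofs of the Upper Bound

### A.1 Proof of Lemma 4.1

If $\alpha\le T^{-1/2}$, use all design matrices, of which there are at most $(K+1)^T$.

Otherwise, fix $V=I+\sum_s\psi_s\psi_s^\top$, and put $u_s=V^{-1/2}\psi_s$ and $\ell_s=\|u_s\|^2$. Then $\sum_su_su_s^\top\preceq I$ and
$$\sum_s\ell_s=\operatorname{tr}(I-V^{-1})\le\log\det V\le2\gamma_T.$$
Let $\lambda=\alpha^2/(20\log(8K))$, and let $b_s$ be $\lfloor\lambda/\ell_s\rfloor$ clipped to $[1,T]$. Draw independent $\chi_s\sim\mathrm{Bernoulli}(1/b_s)$ and set $\tilde V=I+\sum_sb_s\chi_s\psi_s\psi_s^\top$.

The centered matrices $X_s=(b_s\chi_s-1)u_su_s^\top$ vanish when $b_s=1$, and otherwise $b_s\ell_s\le\lambda$. Thus $\|X_s\|\le\lambda$ and $\sum_s\mathbb EX_s^2\preceq\lambda I$. Under these conditions, the matrix Bernstein inequality [21] states that
$$\mathbb P\Big(\Big\|\sum_sX_s\Big\|\ge u\Big)\le2K\exp\Big(-\frac{u^2}{2\lambda(1+u/3)}\Big).$$
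At $u=\alpha/3$, this is at most $1/4$. Also $1/b_s\le2\ell_s/\lambda+1/T$, so Markov's inequality gives $\sum_s\chi_s\le8\gamma_T/\lambda+2$ with probability at least $1/2$.

Choose a realization with both properties and put $v=\tilde V/(1-\alpha/3)$. Then $V\preceq v\preceq(1+\alpha)V$. The matrix $v$ is specified by at most $8\gamma_T/\lambda+2$ pairs in $\mathcal X\times[T]$, which gives the cardinality bound. ∎

### A.2 Proof of Lemma 4.2

Put $\bar\psi_s=\psi_s\mathbf 1\{V_s\preceq v\}$. This vector is determined before $(\varepsilon_s^j)_{j=0}^m$ is drawn. Since $V_s$ is increasing,
$$S_\tau^j-\theta^j=\sum_{s\le t}\bar\psi_s\varepsilon_s^j,\qquad V_\tau-I=\sum_{s\le t}\bar\psi_s\bar\psi_s^\top.$$
Fix vectors $a_0,\dots,a_m$, and let $\mathbb E_0$ denote expectation given $\theta^0,\dots,\theta^m$. Integrating out the $\zeta^j$ gives
$$\mathbb E_0\,e^{\sum_ja_j^\top(U^{v,j}-\theta^j)}=e^{\frac12\sum_ja_j^\top(v-I)a_j}\ \mathbb E_0\prod_{s\le t}\prod_je^{a_j^\top\bar\psi_s\varepsilon_s^j-\frac12(a_j^\top\bar\psi_s)^2}.$$
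The last expectation equals $1$ by successive conditioning. The remaining factor is the moment generating function of independent $N(0,v-I)$ vectors, and it does not depend on the $\theta^j$. ∎

### A.3 Proof of Lemma 4.3

We use the standard hazard bound $\Phi'(z)/\bar\Phi(z)\le1+z_+$.

For (4), discard the coordinates with $b_i>\beta$. This lowers $Q(b)$ by at most $Ke^{-\beta^2/2}$ and cannot increase the right side. Among the remaining coordinates, let $M=\max_i(Z_i-b_i)$ and let $\hat\imath$ be the first maximizer.

Fix $i$ and condition on the residual $R=Z-Z_i\operatorname{Cov}(Z,Z_i)$, which is independent of $Z_i$. All correlations are at most $1$, so $\{\hat\imath=i\}$ is an upper half-line in $Z_i$, with an endpoint $z_R\in[-\infty,\infty]$. Hence
$$\mathbb P(\hat\imath=i,\ M>u\mid R)=\bar\Phi(\max\{z_R,b_i+u\}).$$
By the hazard bound, raising $u$ from $0$ to $1/\beta$ lowers this by a factor of at most $\exp\{(1+\beta+1/\beta)/\beta\}\le e^2$. Integrating and summing over $i$ proves (4).

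Inequality (5) is trivial if $Q(b)\ge1/2$. Otherwise, write $Q(b)=\bar\Phi(a)$ with $a>0$. Every $b_i$ is at least $a$, so $\rho b_i\ge b_i+(\rho-1)a$.

Gaussian isoperimetry [4] states that a $1$-Lipschitz function $F$ of a standard Gaussian vector with $\mathbb P(F\le0)=\Phi(a)$ satisfies $\mathbb P(F\le u)\ge\Phi(a+u)$ for $u\ge0$. Applying it to $\max_i(Z_i-b_i)$ gives
$$Q(\rho b)\le\bar\Phi(\rho a)\le\min\{Q(b),\ e^{-\rho^2a^2/2}\}.$$
If $a>\beta$, the last term is at most $e^{-\beta^2/2}$. If $a\le\beta$, the hazard bound gives $e^{-a^2/2}\le\sqrt{2\pi}(1+a)Q(b)\le6\beta Q(b)$. ∎

### A.4 Proof of Lemma 5.1

We suppress the index $t$.

**Step 1: The completed posterior.** Given $\mathcal H$, the matrix $\hat v$ is fixed, $S^0\sim N(0,V)$, and $U=U^{\hat v,0}$ equals $S^0+(\hat v-V)^{1/2}\zeta^0$. Put $A=V^{-1}S^0-\hat v^{-1}U$. Conditionally on $\mathcal H$, the pair $(A,U)$ is centered Gaussian, with
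$$\operatorname{Cov}(U)=\hat v,\qquad\operatorname{Cov}(A,U)=0,\qquad\operatorname{Cov}(A)=V^{-1}-\hat v^{-1}\preceq\alpha\hat v^{-1}.$$
By (1) and (3), $\tilde\mu-\mu=\phi^\top A$ and $f-\tilde\mu=\phi^\top\hat v^{-1}U$. This proves the first assertion. Since $\beta\sqrt\alpha\le\eta$, part (a) fails with probability at most $Ke^{-\beta^2/2}\le\delta$.

**Step 2: Concentration on a selection event.** Fix nonrandom $v\succeq I$ and vectors $(a_x)_{x\in\mathcal X}$ with $a_x^\top va_x\le1$. Put $D_j=(\max_x|a_x^\top S^j|-\beta)_+$. We claim that
$$\mathbb E\Big[\mathbf 1\{V\preceq v\}\exp\Big(\tfrac14\sum_{j=1}^mD_j^2\Big)\Big]\le e^{m\delta^2}.\tag{6}$$
The exponential is convex in $(S^j)_j$. On $\{V\preceq v\}$, each $S^j$ is the average of $U^{v,j}$ over $\zeta^j$. By Jensen's inequality we may replace $S^j$ by $U^{v,j}$, and then drop the indicator. By Lemma 4.2 the expectation factorizes. With $G\sim N(0,1)$, each factor is at most
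$$1+K\,\mathbb E\big[e^{G^2/4};|G|>\beta\big]\le1+\sqrt2Ke^{-\beta^2/4}\le1+\delta^2.$$

**Step 3: Chaining over designs.** Let $\alpha_\ell=2^{-\ell}\alpha$ for $0\le\ell\le n=\lceil\frac12\log_2T\rceil$. Let $v_\ell\in\mathcal V_{\alpha_\ell}$ be assigned to $V$, so that $v_0=\hat v$ and $v_n=V$.

For $\ell\ge1$, every possible value $(v,v')$ of $(v_\ell,v_{\ell-1})$ satisfies $(1+\alpha_{\ell-1})^{-1}v\preceq v'\preceq(1+\alpha_{\ell-1})v$. Hence $\|I-v^{1/2}v'^{-1}v^{1/2}\|\le\alpha_{\ell-1}$, and (6) applies to
$$a_x=\frac{(v^{-1}-v'^{-1})\phi(x)}{\alpha_{\ell-1}\|\phi(x)\|_{v^{-1}}}.$$
At level $0$, apply (6) with $v\in\mathcal V_\alpha$ and $a_x=v^{-1}\phi(x)/\|\phi(x)\|_{v^{-1}}$.

Let $D_{j,\ell}$ be the value of $D_j$ for the matrices actually selected at level $\ell$. Markov's inequality and a union bound over levels and matrices show that, with probability at least $1-\delta$,
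$$\Big(\sum_jD_{j,\ell}^2\Big)^{1/2}\le\frac{CL\sqrt\Gamma}{\alpha_\ell}+2\delta\sqrt m\qquad(0\le\ell\le n).\tag{7}$$
Put $E_j=\sum_{\ell=1}^n\alpha_{\ell-1}D_{j,\ell}$. Telescoping $V^{-1}-\hat v^{-1}$ and using $\|\phi(x)\|_{v_\ell^{-1}}\le s(x)$ gives
$$|\xi^j(x)-\phi(x)^\top\hat v^{-1}S^j|\le(2\alpha\beta+E_j)\,s(x).\tag{8}$$
By (7) and the triangle inequality,
$$\Big(\sum_jE_j^2\Big)^{1/2}\le CL^2\sqrt\Gamma+4\alpha\delta\sqrt m.\tag{9}$$
Now $\Lambda_j\le\beta+D_{j,0}+2\alpha\beta+E_j$. Since $\alpha^{-1}\le CL^2$ and $m\ge\Gamma L^6$, part (b) follows.

**Step 4: Most models are close to their completions.** Write $g^j=g^{\hat v,j}$. Given the run, $g^j(x)-\phi(x)^\top\hat v^{-1}S^j$ is centered Gaussian with variance at most $\alpha w^2(x)$. For each $j$, its absolute value is at most $\eta w(x)/4$ for all $x$, except with probability $\delta^2$. With probability at least $1-\delta$, at most $\delta m$ models violate this bound.

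By (9), at most $C\Gamma L^5+\delta m$ models have $E_j>\eta/4$. For every model in neither exceptional set, (8) and $s\le2w$ give
$$|\xi^j-g^j|\le(4\alpha\beta+\eta/2+\eta/4)\,w\le\eta w.$$
Together with (a), this shows that
$$f^j\ge\tilde\mu+\rho(g^j-2\eta w)\quad\text{for all but }C\Gamma L^5+2\delta m\text{ models}.\tag{10}$$

**Step 5: Tails of the completed ensemble.** Fix $v\in\mathcal V_\alpha$. Given $\mu^v$, Lemma 4.2 shows that the variables
$$Y_j=\max_x\big[\mu^v(x)+\rho\big(g^{v,j}(x)-2\eta\|\phi(x)\|_{v^{-1}}\big)\big]$$
are independent with a common tail function $q^v$. Represent them by independent uniform variables $u_j$ such that $u_j<q^v(r)$ implies $Y_j>r$.

Let $p_0=8m^{-1}\log(2|\mathcal V_\alpha|/\delta)\le C\Gamma L^6/m$. For $p=2^ip_0\le1$, Chernoff's bound gives $\#\{j:u_j<p\}\ge mp/2$ except with probability $e^{-mp/8}$. These probabilities sum over $i\ge0$ to at most $\delta/|\mathcal V_\alpha|$. Thus, with probability at least $1-\delta$,
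$$m^{-1}\#\{j:Y_j>r\}\ge(q^v(r)-p_0)/4\qquad\text{for all }v\in\mathcal V_\alpha\text{ and }r\in\mathbb R.$$
Taking $v=\hat v$ and using (10) proves (c). The four failure probabilities sum to at most $4\delta$. ∎

### A.5 Proof of Theorem 5.1

Fix $t<T$ and suppress this index. Let $x^j$ be the point that model $j$ would query, and set
$$\mu^*=\max\mu,\qquad\bar s^2=\frac1m\sum_js^2(x^j),\qquad\Delta=\max f-\frac1m\sum_j\mu(x^j).$$
The expected regret in round $t+1$ is $\mathbb E\Delta$. Let $\mathcal E$ be the event that (a)–(c) of Lemma 5.1 hold. It is $\mathcal G$-measurable. Steps 1 and 2 take place on $\mathcal E$.

**Step 1: The cost of following a model.** We first show that at least $m/20$ models have $\max f^j\ge\mu^*$. Let $\hat x$ maximize $\mu$. If $\phi(\hat x)=0$, every model qualifies. Otherwise, (a) gives $q(\mu^*)\ge\bar\Phi(3\eta)\ge2/5$, and the claim follows from (c) when $C_0$ is large.

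By (b) and Markov's inequality, one such model $i$ has $\Lambda_i\le C\sqrt L$ and $s(x^i)\le C\bar s$. Then $\mu^*-\mu(x^i)\le\rho\Lambda_is(x^i)$. For every $j$, the inequality $f^j(x^j)\ge f^j(x^i)$ gives
$$\mu(x^i)-\mu(x^j)\le\rho\Lambda_j\big(s(x^i)+s(x^j)\big).$$
Averaging and applying Cauchy–Schwarz yields
$$\mu^*-\frac1m\sum_j\mu(x^j)\le C\rho\sqrt L\,\bar s.\tag{11}$$

**Step 2: The value not yet discovered.** For $r\ge\mu^*$, apply Lemma 4.3 with $Z_x=g(x)/w(x)$ and $b_x=(r-\tilde\mu(x))/(\rho w(x))$. Candidates of zero variance cannot exceed $r$. Therefore
$$q(r)=Q(b+\beta^{-1}\mathbf 1),\qquad\mathbb P(\max f>r\mid\mathcal G)=Q(\rho b).$$
By (4) and (c), $Q(b)\le C\max\{\hat p(r),\,\delta,\,\Gamma L^6/m\}$. Use the second bound in (5) when $\Gamma L^6/m$ is the largest of these terms, and the first bound otherwise. This gives
$$\mathbb P(\max f>r\mid\mathcal G)\le C\hat p(r)+C\delta+(C\beta\Gamma L^6/m)^{\rho^2}.$$
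We integrate this over $[\mu^*,\mu^*+1+\beta]$. Since $\tilde\mu\le\mu^*+1$ and $w\le1$, the remaining tail contributes at most $K\int_\beta^\infty\bar\Phi\le\delta$. Moreover,
$$\int_{\mu^*}^\infty\hat p(r)\,dr=\frac1m\sum_j\big(f^j(x^j)-\mu^*\big)_+\le\frac\rho m\sum_j\Lambda_js(x^j)\le C\rho\sqrt L\,\bar s.$$
Because $\rho^2\ge1$, the factor $1+\beta$ can be absorbed into the power. For large $C_0$, we obtain
$$\mathbb E[\max f-\mu^*\mid\mathcal G]\le C\rho\sqrt L\,\bar s+C\beta\delta+(m_T/m)^{\rho^2}.\tag{12}$$

**Step 3: The exceptional event.** Write $S^j=Bz^j$ and $V=BB^\top$, where $B=[I,\psi_1,\dots,\psi_t]$ and $z^j=(\theta^j,\varepsilon_1^j,\dots,\varepsilon_t^j)$. Then $\max|\xi^j|\le\|S^j\|_{V^{-1}}\le\|z^j\|$, and $\mathbb E\|z^j\|^2\le KT$. By (1),
$$\Delta\le\max|\xi^0|+\frac{2\rho}m\sum_j\max|\xi^j|.$$
Cauchy–Schwarz gives $\mathbb E[\Delta\mathbf 1_{\mathcal E^c}]\le6\rho\sqrt{KT\delta}\le\rho/T$.

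**Step 4: Summation.** Combining Step 3 with (11) and (12),
$$\mathbb E\Delta\le C\rho\sqrt L\,\mathbb E\bar s+(m_T/m)^{\rho^2}+C\rho/T.$$
Since $\mathbb E\bar s^2=\mathbb Es_t^2(x_{t+1})$, inequality (2) bounds the sum of $\mathbb E\bar s$ over $t<T$ by $\sqrt{c_\sigma\gamma_TT}$. This proves the first claim. For the second, note that $T(m_T/m)^{\log T}\le1$ when $m\ge e\,m_T$. ∎

## Appendix B. Proofs of the Lower Bounds

In this appendix, we index each noise variable by the candidate and by the number of times that candidate has been queried. This does not change the law of the run [15, §4.6]. For averages $\bar\varepsilon_n$ of independent standard Gaussians, Ville's inequality gives
$$\mathbb P\big(|\bar\varepsilon_n|>z\text{ for some }n\ge n_1\big)\le2e^{-n_1z^2/2}.\tag{13}$$

### B.1 Proof of Proposition 3.1

Let $d=\lceil m^3\log^2m\rceil$ and $\sigma=1/d$. Define $a$ by $\bar\Phi(a)=1/m$, so that $a\sim\sqrt{2\log m}$. With independent standard Gaussians $z,\vartheta_1,\dots,\vartheta_d$, set
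$$f(0)=0,\qquad f(\star)=z/m,\qquad f(l)=-\rho a+\vartheta_l+z/\sqrt d\quad(l\in[d]).$$
We call the points of $[d]$ decoys. At the end we halve $f$ and $\sigma$, which ensures $k(x,x)\le1$ and does not change the queries. The bound on $\gamma_T$ follows from Example 1.

Let $(z^j,\vartheta^j)$ be the standard Gaussian prior draw of model $j$. The *list* of model $j$ orders the decoys by decreasing $\vartheta_l^j$. The following events do not involve $\rho$, and they hold together with probability tending to $1$.

1. All prior coefficients and all standardized noise averages are $O(\sqrt{\log m})$, and $\max_l\vartheta_l\le\sqrt{7\log m}$. This follows from (13) and union bounds. Since $\rho\ge3$, it implies $f(l)\le-\rho a/4$ for every decoy.
2. For each $j$, only $O(d/m)$ decoys have $\vartheta_l^j\ge a-1/a$. At least $cd/m$ decoys are *private* to $j$, meaning that $\vartheta_l^j\ge a+2/a$ and $\vartheta_l^i<a-1/a$ for all $i\ne j$. This follows from Chernoff's bound, since $\bar\Phi(a-1/a)$ and $\bar\Phi(a+2/a)$ are both of order $1/m$.
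3. If $I'$ is a union of initial segments of lists other than that of $j$, then $|\sum_{l\in I'}\vartheta_l^j|\le C\sqrt{dm\log m}$. The same bound holds for $\vartheta$, with all lists allowed. Indeed, there are at most $(d+1)^m$ such sets, and they are independent of the vector being summed.

On these events, we prove by induction that $\star$ is never queried, and that any decoy $l$ picked by a model $j$ is the first unqueried one on its list and has $\vartheta_l^j\ge a-1/a$.

Assume this up to the current round. The set $I$ of queried decoys is then a union of initial segments $I_j$, with $\vartheta_l^j\ge a-1/a$ on $I_j$. Put $I_{-j}=\bigcup_{i\ne j}I_i$. For $l\in I$, let $n_l$ be its query count and $\lambda_l=(1+\sigma^2/n_l)^{-1}$. Let $e_l^j=O(\rho\sqrt{\log m}/d)$ be the average noise in the targets of model $j$ at $l$.

Let $u^j$ be the fitted coefficient of $z$ in model $j$. Minimizing the ridge objective over the other coefficients first gives
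$$\Big(1+\frac1d\sum_{l\in I}\lambda_l\Big)u^j=\rho z^j+\frac1{\sqrt d}\sum_{l\in I}\lambda_l\Big(\vartheta_l+\frac z{\sqrt d}+e_l^j-\rho\vartheta_l^j\Big).$$
Since $1-\lambda_l\le d^{-2}$, events 1 and 3 show that the right side equals
$$-\frac\rho{\sqrt d}\sum_{l\in I\setminus I_{-j}}\vartheta_l^j+O\big(\rho\sqrt{m\log m}\big).\tag{14}$$
The sum has $O(d/m)$ terms, all positive. For large $m$, it follows that $u^j\le C\rho\sqrt{m\log m}$ and $|u^j|/\sqrt d\le\rho/(2a)$.

At a queried decoy, the model equals $f(l)+O(\rho\sqrt{\log m}/d)$, which is negative. At an unqueried decoy, it equals $\rho(\vartheta_l^j-a)+u^j/\sqrt d$, which is negative if $\vartheta_l^j<a-1/a$. Every model assigns value $0$ to candidate $0$, so the claim about decoys persists.

The value at $\star$ is $u^j/m$. If some decoy private to $j$ is unqueried, that decoy has value at least $\rho/a>u^j/m$. Otherwise, all decoys private to $j$ lie in $I\setminus I_{-j}$. The first term of (14) is then at most $-c\rho\sqrt m\log m$, so $u^j<0$. In neither case is $\star$ chosen, which completes the induction.

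For large $m$, the three events and $z\ge1$ hold together with probability at least $1/10$. After rescaling, the regret in every round is then at least $1/(2m)$. ∎

### B.2 Proof of Theorem 5.2

Here constants may depend on the fixed parameters, and $o(1)$ refers to $m\to\infty$. Put $\ell=\log m$, and fix $u\in(0,1)$ and distinct candidates $a,b$. Let $\mathcal D$ be the set of functions with
$$f(a)\in[0,u],\qquad f(b)\in[-1-u,-1],\qquad f(x)\in[-2,-1]\ \text{ otherwise}.$$
It has positive prior probability. Let $\bar n=\lceil2(1+u)\rho^2\sigma^2\ell\rceil$, and let $E$ be the event that $b$ is queried at most $\bar n$ times in the infinite run. We first show that $\mathbb P(E\mid f\in\mathcal D)\to1$.

Let $T_0=\lceil\ell^{3/2}\rceil$. Theorem 5.1 gives $\mathrm{BR}(T_0)=o(\ell)$. On $\mathcal D$, every query other than $a$ costs at least $1$. Hence, with conditional probability tending to $1$, the first $T_0$ rounds contain at least $T_0/2$ queries of $a$ and fewer than $\bar n$ queries of $b$.

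Let $\bar y^j(x)$ be the average target of model $j$ at $x$ after $n_x$ queries. By (13) and a union bound, with probability tending to $1$, for all $j$,
$$\bar y^j(b)\le f(b)+\sqrt{\frac{1+u/2}{1+u}}+o(1)\quad\text{whenever }n_b\ge\bar n,$$
$$\bar y^j(a)\ge f(a)-o(1)\quad\text{whenever }n_a\ge T_0/2.$$
With probability tending to $1$, all target averages and all initial models $f_0^j$ are also $O(\sqrt\ell)$.

On the set $A$ of queried points, with kernel matrix $k_A$ and $N=\operatorname{diag}(n_x)$, the regression formula reads
$$\bar y^j-f_t^j=\sigma^2N^{-1}(k_A+\sigma^2N^{-1})^{-1}(\bar y^j-f_0^j).$$
The inverse in parentheses has norm at most $1/\lambda_{\min}(k)$, so $|\bar y^j(x)-f_t^j(x)|=O(\sqrt\ell/n_x)$. Once $t\ge T_0$ and $n_b=\bar n$, every model therefore strictly prefers $a$ to $b$. This proves the claim.

We finish with a change of measure as in [9]. For large $m$, the functions with $\mathbb P_f(E)\ge1/(1+u)$ carry at least half of the prior mass of $\mathcal D$. For such $f$, put $f'=f+(1+3u)\mathbf 1_b$.

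The event $E$ depends on the responses at $b$ only through the first $\bar n$ of them. The relative entropy between their laws under $f$ and $f'$ is $\bar n(1+3u)^2/(2\sigma^2)$. By data processing, it is at least $\mathbb P_f(E)\log(1/\mathbb P_{f'}(E))-\log2$. Thus
$$\mathbb P_{f'}(E)\ge c\,m^{-\rho^2(1+u)^2(1+3u)^2}.$$
Under $f'$, every query other than $b$ costs at least $u$, so the regret on $E$ is at least $u(T-\bar n)\ge uT/2$. The ratio of the prior densities at $f'$ and $f$ is bounded below on the compact set $\mathcal D$. Integrating over $f'$, with $u$ chosen small in terms of $\kappa$ and $\rho$, proves the theorem. ∎

### B.3 Proof of Theorem 5.3

Let $b=\rho\sqrt{2\log m}$. Take $f(0)=0$ and independent $f(1),\dots,f(d)\sim N(-b,1)$.

Let $A_i$ be the event that all initial models are negative at $i$. It is independent of $f$, and
$$\mathbb P(A_i)\ge1-m\bar\Phi\big(\sqrt{2\log m}\big)\ge\tfrac12.$$
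The model values at $i$ change only when $i$ is queried, and every model assigns value $0$ to candidate $0$. Hence $i$ is never queried on $A_i$.

Let $B_i$ be the event that $f(l)\le0$ for all $l\ne i$. It has probability at least $1-d\bar\Phi(b)\ge1/2$. On $A_i\cap B_i\cap\{f(i)>0\}$, every round costs at least $f(i)$. These events are disjoint for different $i$, so
$$\mathrm{BR}(T)\ge\frac{dT}4\,\mathbb E[f(1)_+]=\frac{dT}4\cdot\frac{e^{-b^2/2}}{\sqrt{2\pi}}\int_0^\infty ze^{-bz-z^2/2}\,dz\ge\frac{c\,dT\,e^{-b^2/2}}{b^2}.$$
The last step restricts the integral to $[0,1/b]$ and uses $b\ge1$. Substituting the value of $b$ completes the proof. ∎
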